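\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\it Proof:\/}}{\hspace*{1em}\hfill$\Box$\vskip 0.1in}
\newcommand{\cost}{\mathrm{cost}}

\title{Short proofs for Nash equilibria in Voronoi games on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Voronoi game, each of $k$ players picks one of the $n>k$ vertices
of a graph, and every vertex is divided equally among the players nearest
to it. D\"urr and Thang showed that it is $\mathcal{NP}$-complete to decide
whether a pure Nash equilibrium exists on a given, not necessarily
connected, graph. We give a short proof, by a direct reduction from
\textsc{Independent Set} whose only gadget is a cycle on four vertices.
The graphs it produces have maximum degree $27$. We also give a short proof
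of their bound $O(\sqrt{kn})$ on the social cost discrepancy of connected
graphs, and improve it to $O(\sqrt{n/k})$ when $k\le n/2$.
\end{abstract}

\section{Introduction}

Voronoi games model competition for customers who go to the nearest
facility. They have been studied on continuous domains~\cite{Ahn} and on
graphs. This note concerns the version of D\"urr and Thang~\cite{DT}, in
which $k$ players simultaneously open one facility each on a graph with
$n$ vertices. We return to two of their questions:
\begin{itemize}
\item How hard is it to tell whether the game has a pure Nash equilibrium?
\item How far apart can the social costs of two equilibria be?
\end{itemize}

Their main theorem says that the first problem is $\mathcal{NP}$-complete.
Their proof, the only earlier one we know, starts from \textsc{3-Partition}.
It passes through a game with vertex weights and restricted strategies,
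uses a nine-vertex gadget together with tuned weights, and needs a further
reduction to return to the original game. Etesami and Ba\c{s}ar~\cite{EB}
adapted that construction to the related competitive diffusion game. For
the diffusion game, Ito et al.~\cite{Ito} gave a reduction from
\textsc{Independent Set}, in which players stand on the independent set.

In our reduction there are almost as many players as vertices, and it is
the \emph{empty} vertices that form the independent set. The reason is
simple: a player who gains at most $1$ would move to either of two adjacent
empty vertices. A separate $4$-cycle guarantees that such a player exists.
No weights and no auxiliary game are needed. The idea of adding a small
component which is unstable with the wrong number of players comes
from~\cite{DT}. That the $4$-cycle has no equilibrium for three players is
a case of the classification for cycles by Mavronicolas et
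al.~\cite{MMPS}; we prove what we need of it. The only result used without
proof is the hardness of \textsc{Independent Set} on cubic graphs. Our
instances are disconnected, which the model and the theorem of~\cite{DT}
allow.

For the second question, D\"urr and Thang bound the worst ratio between the
costs of two equilibria on a connected graph by $\Omega(\sqrt{n/k})$ and
$O(\sqrt{kn})$. Their upper bound uses a partition of the Delaunay
triangulation into stars. We replace it by double counting. This gives
$9\sqrt{kn}$ for all $k<n$, and $9\sqrt{n/k}$ for $k\le n/2$, which is the
order of their lower bound. Both estimates hold even for the price of
anarchy.

\section{The game}

We use the model of~\cite{DT}.
\begin{itemize}
\item An instance is an undirected graph $G(V,E)$ on $n$ vertices and a
  number of players $1\le k<n$. The distance $d(u,v)$ is the length of a
  shortest path, and is infinite if there is no path.
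\item In a \emph{profile} $f=(f_1,\ldots,f_k)\in V^k$, player $i$ stands on
  the vertex $f_i$. Several players may stand on the same vertex. A vertex
  with no player is \emph{empty}. We write $d(v,f)=\min_i d(v,f_i)$.
\item Every vertex $v$ is a \emph{customer} worth $1$, shared equally among
  the players $i$ with $d(v,f_i)=d(v,f)$. A player's \emph{payoff}, or gain,
  is the sum of his shares. The payoffs therefore add up to $n$.
\end{itemize}
A profile is a (pure) \emph{Nash equilibrium} if no player can strictly
increase his payoff by moving alone to another vertex.

To test a profile we add a $(k+1)$-st player, called a \emph{newcomer},
while the others stay in place. The following observation is implicit
in~\cite{DT}, and is used for the diffusion game in~\cite{Ito}.

\begin{lemma}\label{lem:newcomer}
Let $\gamma$ be the smallest payoff in a Nash equilibrium. Then
$\gamma\le n/k$, and a newcomer gains at most $\gamma$ wherever he stands.
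\end{lemma}
\begin{proof}
The average payoff is $n/k$. If a player with payoff $\gamma$ moves to a
vertex $x$, he faces the same rivals as a newcomer on $x$, less one. Hence
he gains at least as much as that newcomer, and in an equilibrium he gains
at most $\gamma$.
\end{proof}

\section{Example: the cycle on four vertices}

We call a cycle $v_0v_1v_2v_3$ a \emph{square}. When the average payoff is
close to $1$, a square has to be crowded.

\begin{lemma}\label{lem:square}
Suppose that every component of $G$ has at least four vertices, that one
component is a square, and that $n/k<7/6$. Then in every Nash equilibrium
the square holds at least four players, and some player gains at most $1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:newcomer}, a newcomer always gains less than $7/6$. So
every component holds a player, and players gain only from their own
component. It is thus enough to show that the square holds at least four
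players. Suppose that it holds at most three.

If two adjacent vertices of the square are empty, a newcomer on one of them
gains at least $1+\frac14>\frac76$. So two opposite vertices are occupied,
and up to symmetry the players on the square stand in one of three ways.
\begin{itemize}
\item On $v_0,v_2$. A newcomer on $v_0$ gains
  $\frac12+\frac13+\frac13=\frac76$.
\item On $v_0,v_1,v_2$. The player on $v_1$ gains $1$, and would gain
  $\frac12+\frac13+\frac13=\frac76$ on $v_0$.
\item On $v_0,v_0,v_2$. The player on $v_2$ gains $1+\frac13+\frac13$, and
  would gain $2$ on $v_1$.
\end{itemize}
Each case is a contradiction.
\end{proof}

\section{Existence of a Nash equilibrium is $\mathcal{NP}$-complete}

We reduce from the following problem: given a cubic (that is, $3$-regular)
graph $H$ on $h$ vertices and an integer $1\le t\le h$, does $H$ have an
independent set of size $t$? This problem is
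$\mathcal{NP}$-complete~\cite{GJ,Mohar}.

\begin{theorem}\label{thm:np}
It is $\mathcal{NP}$-complete to decide, for a graph $G$ and a number $k$,
whether the Voronoi game on $G$ with $k$ players has a Nash equilibrium.
This holds even for (not necessarily connected) graphs of maximum
degree~$27$.
\end{theorem}
\begin{proof}
Payoffs are computable in polynomial time and a profile admits fewer than
$kn$ moves, so the problem is in $\mathcal{NP}$.

Given $H$ and $t$, replace every vertex of $H$ by a clique on $7$ vertices,
and join two cliques completely when their vertices were adjacent in $H$.
The resulting graph $H'$ is $27$-regular, and has an independent set of
size $t$ if and only if $H$ has one. The neighbors of a vertex of $H'$ lie
in four cliques, so an independent set contains at most four of them. Let
$G$ be the disjoint union of $H'$ and a square, so that $n=7h+4$, and let
\[
  k=n-t.
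\]

\emph{An independent set gives an equilibrium.}
Let $I$ be an independent set of size $t$ in $H'$, and put one player on
every vertex of $G$ outside $I$. Consider the player on a vertex $u$, and
let $j\le4$ be the number of neighbors of $u$ in $I$. His payoff is
$1+j/27$.

Suppose that he moves to $x\ne u$. Call the vertices of $I\cup\{u\}$
\emph{free}; all the remaining vertices are held by other players. A free
vertex is adjacent to at least $23$ other players if it is in $H'$, and to
two if it is in the square. So he can gain only from $x$ and from the free
neighbors of $x$.
\begin{itemize}
\item If $x\notin I$, he gains $\frac12$ from $x$. The free neighbors add at
  most $\frac5{24}$ if $x$ is in $H'$, and at most $\frac13$ if $x$ is in
  the square. The total is less than $1$.
\item If $x\in I$, he gains $1$ from $x$, and the only possible free
  neighbor of $x$ is $u$. If $u$ is a neighbor, then $1\le j\le4$ and he
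  shares $u$ with $27-j$ others, which adds $\frac1{28-j}\le\frac j{27}$.
\end{itemize}
In neither case does he improve, so the profile is a Nash equilibrium.

\emph{An equilibrium gives an independent set.}
Since $t\le h<n/7$, we have $n/k<7/6$, and Lemma~\ref{lem:square} applies.
So in a Nash equilibrium $H'$ holds at most $k-4=7h-t$ players, and at
least $t$ of its vertices are empty. If two of them were adjacent, a
newcomer on one would gain all of it and a share of the other, hence more
than $1$. As some player gains at most $1$, this contradicts
Lemma~\ref{lem:newcomer}. The empty vertices of $H'$ are therefore
independent.
\end{proof}

Avoiding the auxiliary game also avoids a difficulty in the arXiv version
of~\cite{DT}. Lemma~5 there joins all permitted facilities to a common set
of new vertices, and this can change distances. If all vertices are
permitted and have weight $1$, the new graph has diameter at most $2$. The
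payoffs of two players then differ by the difference of the degrees of
their vertices, so two players on a vertex of maximum degree are in
equilibrium, even if the original graph had no equilibrium.

\section{Social cost discrepancy}

In this section $G$ is connected. The \emph{social cost} of a profile $f$
is $\cost(f)=\sum_{v\in V}d(v,f)$. The \emph{social cost discrepancy} is
the largest ratio $\cost(f)/\cost(g)$ over Nash equilibria $f$ and $g$.
Allowing $g$ to be any profile gives the \emph{price of anarchy}, which is
at least as large. As in~\cite{DT}, we use the fact that a long shortest
path is costly to serve. Here we take one such path for every customer.

\begin{theorem}\label{thm:cost}
Let $G$ be connected and $k<n$. For every Nash equilibrium $f$ and every
profile $g$ of $k$ players,
\[
  \cost(f)\le\sqrt{n/k}\,\bigl(\cost(g)+4n\bigr).
\]
Consequently, when equilibria exist, the social cost discrepancy and the
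price of anarchy are at most $9\sqrt{kn}$, and at most $9\sqrt{n/k}$ if
$k\le n/2$.
\end{theorem}
\begin{proof}
Let $s=\sqrt{n/k}\ge1$. For each customer $v$ define
\[
  r_v=d(v,f),\qquad B_v=\{x: d(v,x)<r_v\},\qquad
  k_v=|\{i: g_i\in B_v\}|,\qquad c_v=\sum_{x\in B_v}d(x,g).
\]
A newcomer to $f$ on a vertex $x$ gains all of every customer $v$ with
$x\in B_v$. By Lemma~\ref{lem:newcomer}, each vertex therefore lies in at
most $s^2$ of the sets $B_v$. It follows that
\begin{equation}\label{eq:count}
  \sum_v k_v\le ks^2=n
  \qquad\text{and}\qquad
  \sum_v c_v\le s^2\cost(g).
\end{equation}

Fix $v$ and a shortest path from $v$ to a nearest player of $f$. Its first
$r_v$ vertices $x_0,\ldots,x_{r_v-1}$ lie in $B_v$ and satisfy
$d(v,x_j)=j$. At most $c_v/s$ of them have $d(x_j,g)>s$. Every other $x_j$
is within distance $s$ of some $g_i$, and then $|j-d(v,g_i)|\le s$. Each
player with $g_i\in B_v$ accounts in this way for at most $2s+1\le3s$
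indices $j$. If $g_i\notin B_v$, then $r_v-s\le j\le r_v-1$, so all such
players together account for at most $s$ indices. Hence
\[
  r_v\le c_v/s+3sk_v+s.
\]
Summing over $v$ and using~\eqref{eq:count} gives
$\cost(f)\le s\,(\cost(g)+4n)$.

Finally $\cost(g)\ge n-k$, because every empty vertex costs at least $1$.
So
\[
  \frac{\cost(f)}{\cost(g)}\le s\Bigl(1+\frac{4n}{n-k}\Bigr).
\]
For $k\le n/2$ this is at most $9s$. For every $k<n$ we have
$n/(n-k)\le k+1\le2k$, so it is at most $9ks=9\sqrt{kn}$.
\end{proof}

\end{document}
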